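# On the role of the random first direction in the regularized feasible directions method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized feasible directions search method minimizes the difference of a smooth function and a convex function over a polyhedron. It performs cycles of line searches along a fixed finite set of directions, and only the first direction of each cycle is drawn at random. This paper asks what the draw accomplishes and whether a predetermined order can replace it. When both functions are semialgebraic and the smooth one has a locally Lipschitz gradient, we prove that, almost surely, the iterates converge with finite length whenever they are bounded. With a fixed order this can fail even for a quadratic program in five variables. Our main result concerns coordinate directions on the $n$-dimensional cube, for large $n$. For every periodic sequence of orders with period at most $e^{cn}$ cycles, where $c>0$ is absolute, there are a problem in the above class and a starting point for which the iterates accumulate on a circle. In contrast, an explicit sequence of period $2^n$ yields convergence on all such problems.

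*Keywords:* Feasible directions; Coordinate descent; Nonconvex optimization; Łojasiewicz inequality; Derandomization

## 1. Introduction

### 1.1. Problem formulation

This paper concerns the problem

$$\min\{f(\mathbf x):=h(\mathbf x)-g(\mathbf x):\mathbf x\in C\},\tag{P}$$

where $C\subseteq\mathbb R^n$ is a polyhedron with more than one point. The following conditions are in force throughout:

1. $f$ is bounded below on $C$;
2. $h:\mathbb R^n\to\mathbb R$ is semialgebraic and has a locally Lipschitz gradient;
3. $g:\mathbb R^n\to\mathbb R$ is semialgebraic and convex.

Beck and Hallak [6] introduced the *regularized feasible directions search* (RFDS) method for (P), without the semialgebraicity and Lipschitz requirements. Each cycle of the method performs one regularized line search along every member of a finite set of directions. The first direction is drawn uniformly, and the others follow in any order.

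It is proved in [6] that all accumulation points are stationary, whatever the orders. The draw is used there only to bound an optimality measure in expectation, so it may seem to be a device of the analysis. We ask whether it changes the behavior of the iterates, and whether a predetermined rule, such as letting each direction be first in turn, can take its place.

**Literature.** The RFDS method grew out of the methods in [5], and the approach was recently extended to convex feasible sets by Greenstein and Hallak [10,11]. The guarantees in this line of work concern accumulation points and optimality measures.

Convergence of the whole sequence is known for regularized cyclic methods on semialgebraic problems in which the constraints and the nonsmooth terms are separable across blocks [2,3,8]. In that setting the order is immaterial, provided that every block is visited regularly [19]. Feasible descent methods in the sense of Luo and Tseng [15] converge linearly on quadratic programs. These results do not cover RFDS on (P), where both $g$ and $C$ may couple the variables.

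Randomized coordinate methods have been analyzed for a linear coupling constraint [16], for nonseparable composite objectives [9], and for difference-of-convex objectives under an error bound [20]. Almost sure finite length was recently proved for a randomized block proximal linearization scheme in [21].

On the negative side, Powell's example [17] and the smooth convex example of Bolte and Pauwels [7] show that unregularized cyclic minimization need not converge. Sun and Ye [18] proved a polynomial gap in complexity between cyclic and randomized coordinate descent. In the examples below the method is regularized, the data are semialgebraic and all accumulation points are global minimizers, yet the order decides whether the iterates converge.

Our results are as follows.

- With the random first direction, almost surely the iterates converge with finite length whenever they are bounded. Convergence is linear when $h$ is quadratic and $g$ is polyhedral. If $C$ is affine, the same holds for every order (Section 3).
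- With a fixed order, the iterates on a quadratic program can accumulate at every point of an edge. The rate in [6] can fail as well (Section 4).
- For coordinate directions on $[0,1]^n$, the shortest period of a predetermined sequence of orders that guarantees convergence on all problems (P) is $2^{\Theta(n)}$ cycles (Section 5). In particular, for large $n$, neither a fixed order nor its cyclic rotations can replace the draw.

The negative results use specially chosen starting points, and we make no claim about generic ones. In Section 5 the objective depends on the sequence of orders.

**Notation.** Vectors are set in boldface, $\mathbf e_j$ is the $j$-th unit vector, and $[l]=\{1,\dots,l\}$. The norm is Euclidean and $[\cdot]_+$ is the componentwise positive part. We write $P_C$, $\delta_C$ and $N_C$ for the projection, indicator and normal cone of $C$. The conjugate of $g$ is $g^*$, and $\partial$ is the limiting subdifferential.

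## 2. Mathematical preliminaries: the method, ordering rules and the Łojasiewicz inequality

Let $D_{\mathbf x}$ be the cone of feasible directions at $\mathbf x\in C$. The point $\mathbf x$ is *stationary* if $f'(\mathbf x;\mathbf d)\ge0$ for all $\mathbf d\in D_{\mathbf x}$. Following [6], choose for each $\mathbf x$ a finite set $V_{\mathbf x}$ of unit vectors that positively spans $D_{\mathbf x}$ and depends only on the active constraints. The union $V_C=\bigcup_{\mathbf x\in C}V_{\mathbf x}$ is a *complete feasible directions set*, and we put $s=|V_C|$.

If $C$ is a polytope, then $V_C$ contains both unit directions of every edge, because each spans an extreme ray of the feasible cone at an endpoint.

> **Algorithm 1: RFDS.**
>
> **Input:** $\mathbf x^0\in C$, $\gamma>0$, $r\in(0,\infty]$.
>
> **Cycle $k=0,1,\dots$:**
> 1. Choose an order $(\mathbf d_1^k,\dots,\mathbf d_s^k)$ of $V_C$ and set $\mathbf y_0^k=\mathbf x^k$.
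> 2. For $i=1,\dots,s$, set $\mathbf y_i^k=\mathbf y_{i-1}^k+\tau\mathbf d_i^k$, where $\tau$ minimizes $f(\mathbf y_{i-1}^k+\tau\mathbf d_i^k)+\frac\gamma2\tau^2$ over the feasible stepsizes in $[0,r]$.
> 3. Set $\mathbf x^{k+1}=\mathbf y_s^k$.

**Definition 2.1** *(Ordering rules).* Under the **random-first rule** of [6], $\mathbf d_1^k$ is uniform on $V_C$ and independent of the past. The rest of the order and the choice among minimizers may depend on the history. A **schedule** is a sequence of orders fixed in advance. Its period is counted in cycles, and a **fixed order** is a schedule of period one.

We use the abbreviations

$$\Delta_k=f(\mathbf x^k)-f(\mathbf x^{k+1}),\qquad \varepsilon_k=\sqrt{2s\Delta_k/\gamma}.$$

**Lemma 2.1** *([6, Lemma 5.1 and Theorem 5.2]). For any choice of orders, no line search increases $f$, $\Delta_k\to0$, and $\sum_{i\in[s]}\|\mathbf y_i^k-\mathbf y_{i-1}^k\|\le\varepsilon_k$. Every accumulation point of $\{\mathbf x^k\}$ is stationary.*

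We also need the following form of the Łojasiewicz inequality. See [2, Section 4] and [8, Lemma 6] for the general statement, and [13, Section 5] for the exponent $1/2$.

**Theorem 2.1** *(Łojasiewicz inequality). Let $H$ be proper, closed and semialgebraic, with constant value $H^*$ on a compact set $\Omega\subseteq\operatorname{dom}\partial H$. There are $\theta\in[\frac12,1)$ and $c,\epsilon>0$ such that*

$$\operatorname{dist}(\mathbf 0,\partial H(\mathbf z))\ge c\,(H(\mathbf z)-H^*)^\theta$$

*whenever $\operatorname{dist}(\mathbf z,\Omega)<\epsilon$ and $H^*<H(\mathbf z)<H^*+\epsilon$. If $H$ is the sum of a quadratic function and a polyhedral convex function, one can take $\theta=\frac12$.*

## 3. Convergence of the iterates

### 3.1. Good cycles

For $\mathbf y\in C$ and $\boldsymbol\xi\in\partial g(\mathbf y)$, put $\mathbf p=\nabla h(\mathbf y)-\boldsymbol\xi$ and $\mathbf y^+=P_C(\mathbf y-\mathbf p)$. Define

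$$\Gamma=\Gamma(\mathbf y,\boldsymbol\xi)=\max_{\mathbf z\in C}\Big\{\langle\mathbf p,\mathbf y-\mathbf z\rangle-\tfrac12\|\mathbf z-\mathbf y\|^2\Big\}.$$

The maximum is attained at $\mathbf y^+$, and the projection inequality gives

$$\tfrac12\|\mathbf y^+-\mathbf y\|^2\le\Gamma\le\langle\mathbf p,\mathbf y-\mathbf y^+\rangle\le2\Gamma.\tag{3.1}$$

When $\mathbf y$ ranges over a bounded set, so do $\boldsymbol\xi$ and $\mathbf y^+$. Below, $L$ is a Lipschitz constant of $\nabla h$ on a ball containing all the points considered. By convexity of $g$, on this ball

$$f(\mathbf z)\le f(\mathbf y)+\langle\mathbf p,\mathbf z-\mathbf y\rangle+\tfrac L2\|\mathbf z-\mathbf y\|^2.\tag{3.2}$$

**Definition 3.1** *(Good cycle).* Cycle $k$ is **$\kappa$-good** if $\Gamma(\mathbf y,\boldsymbol\xi)\le\kappa\Delta_k$ for some $\mathbf y\in\{\mathbf y_0^k,\dots,\mathbf y_s^k\}$ and $\boldsymbol\xi\in\partial g(\mathbf y)$.

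A positive fraction of good cycles suffices for convergence. The proof combines the primal-dual function of [4,14] with the rate recursion of [1].

**Lemma 3.1.** *Suppose that $\{\mathbf x^k\}$ is bounded and that, for some $\kappa$, the $\kappa$-good cycles have positive lower density. Then $\sum_k\varepsilon_k<\infty$, and $\{\mathbf x^k\}$ converges to a stationary point $\mathbf x^*$ with $\|\mathbf x^k-\mathbf x^*\|=O(k^{-\alpha})$ for some $\alpha>0$. If $h$ is quadratic and $g$ is polyhedral, the convergence is R-linear.*

**Proof.** Let $f^*=\lim_k f(\mathbf x^k)$ and $\rho_k=f(\mathbf x^k)-f^*$. If some $\rho_k$ vanishes, the sequence is eventually constant, so assume that all are positive. Consider the semialgebraic function

$$H(\mathbf x,\boldsymbol\xi)=h(\mathbf x)-\langle\boldsymbol\xi,\mathbf x\rangle+g^*(\boldsymbol\xi)+\delta_C(\mathbf x).$$

Let $(\mathbf y,\boldsymbol\xi)$ certify that cycle $k$ is good. We have $H(\mathbf y,\boldsymbol\xi)=f(\mathbf y)$, $\mathbf y\in\partial g^*(\boldsymbol\xi)$ and $\mathbf y-\mathbf p-\mathbf y^+\in N_C(\mathbf y^+)$. Hence

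$$\big(\nabla h(\mathbf y^+)-\nabla h(\mathbf y)+\mathbf y-\mathbf y^+,\ \mathbf y-\mathbf y^+\big)\in\partial H(\mathbf y^+,\boldsymbol\xi).$$

Together with (3.1), this gives

$$\operatorname{dist}(\mathbf 0,\partial H(\mathbf y^+,\boldsymbol\xi))\le(L+2)\sqrt{2\kappa\Delta_k},\qquad|H(\mathbf y^+,\boldsymbol\xi)-f(\mathbf y)|\le(L+2)\kappa\Delta_k.$$

The accumulation points of the pairs $(\mathbf y^+,\boldsymbol\xi)$ form a compact set $\Omega$. Since $\mathbf y^+-\mathbf y\to\mathbf 0$, this set lies in the graph of $\partial g$ over $C$. Thus $\Omega\subseteq\operatorname{dom}\partial H$ and $H=f^*$ on $\Omega$. By Theorem 2.1, for large good $k$,

$$\rho_k\le[H(\mathbf y^+,\boldsymbol\xi)-f^*]_++O(\Delta_k)=O\big(\Delta_k^{1/(2\theta)}\big).$$

Therefore $\rho_{k+1}\le\rho_k-c'\rho_k^{2\theta}$ for these $k$ and some $c'>0$, while $\rho_{k+1}\le\rho_k$ always.

If $\theta=\frac12$, positive density implies that $\rho_k$, and hence $\varepsilon_k$, decays geometrically. This covers quadratic $h$ and polyhedral $g$.

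If $\theta>\frac12$, every late good cycle increases $\rho_k^{1-2\theta}$ by at least $c'(2\theta-1)$, so $\rho_k=O(k^{-1/(2\theta-1)})$. By the Cauchy–Schwarz inequality,

$$\sum_{k=K}^{2K-1}\varepsilon_k\le\sqrt{2sK\rho_K/\gamma}=O\big(K^{-(1-\theta)/(2\theta-1)}\big).$$

Summing over dyadic blocks and applying Lemma 2.1 completes the proof. □

### 3.2. Rules that produce good cycles

For $\mathbf x\in C$ and $\mathbf v\in V_C$, let $G(\mathbf x,\mathbf v)$ be $f(\mathbf x)$ minus the optimal value of the regularized line search from $\mathbf x$ along $\mathbf v$.

**Lemma 3.2.** *For every bounded $B\subseteq C$ there is $\kappa$ such that $\Gamma(\mathbf x,\boldsymbol\xi)\le\kappa\max_{\mathbf v\in V_C}G(\mathbf x,\mathbf v)$ for all $\mathbf x\in B$ and $\boldsymbol\xi\in\partial g(\mathbf x)$.*

**Proof.** We may assume that $\Gamma>0$. All the points $\mathbf x$ and $\mathbf x^+$ lie in one polytope $C\cap[-R,R]^n$, whose vertices we denote by $\mathbf a_i$. Write $\mathbf x=\sum_i\mu_i\mathbf a_i$ as a convex combination. By Hoffman's bound [12], $\mathbf x^+$ has convex weights $\boldsymbol\mu'$ with $\|\boldsymbol\mu'-\boldsymbol\mu\|_1\le\kappa_1\|\mathbf x^+-\mathbf x\|$, where $\kappa_1$ depends only on the polytope. Moving the excess weights onto the deficient ones gives

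$$\mathbf x^+-\mathbf x=\sum_{i,j}\pi_{ij}(\mathbf a_j-\mathbf a_i),\qquad0\le\pi_{ij}\le\min\{\mu_i,\kappa_1\|\mathbf x^+-\mathbf x\|\}.$$

Fix an expression of each $\mathbf a_j-\mathbf a_i\in D_{\mathbf a_i}$ as a nonnegative combination of $V_{\mathbf a_i}$, and let $\kappa_2$ be the sum of all the coefficients used. By (3.1), there are $\pi=\pi_{ij}$ and $\mathbf v\in V_{\mathbf a_i}$ such that

$$-\pi\langle\mathbf p,\mathbf v\rangle\ge\Gamma/\kappa_2,\qquad\pi^2\le2\kappa_1^2\Gamma.$$

Take $\lambda\in(0,\min\{1,r\}]$ so small that $\mathbf a_l+\lambda\mathbf v'\in C$ for all $l$ and all $\mathbf v'\in V_{\mathbf a_l}$. Since $\pi\le\mu_i$, the point $\mathbf x+\lambda\pi\mathbf v$ is feasible. By (3.2),

$$G(\mathbf x,\mathbf v)\ge\big(\lambda/\kappa_2-(L+\gamma)\kappa_1^2\lambda^2\big)\Gamma.$$

The coefficient is positive for a small $\lambda$ that is independent of $\mathbf x$. □

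On $C=[0,1]^n$ with $V_C=\{\pm\mathbf e_j:j\in[n]\}$, the **sign schedule** runs periodically through the $2^n$ orders

$$(\sigma_1\mathbf e_1,\dots,\sigma_n\mathbf e_n,-\sigma_1\mathbf e_1,\dots,-\sigma_n\mathbf e_n),\qquad\boldsymbol\sigma\in\{-1,1\}^n.$$

**Theorem 3.1** *(Convergence of the whole sequence). The conclusions of Lemma 3.1 hold in each of the following cases:*

*(a) almost surely on the event that $\{\mathbf x^k\}$ is bounded, under the random-first rule;*

*(b) for arbitrary orders, if $C$ is an affine subspace and $\{\mathbf x^k\}$ is bounded;*

*(c) under the sign schedule on $[0,1]^n$.*

**Proof.** (a) Let $\mathbf v^*(\mathbf x)$ be the first maximizer of $G(\mathbf x,\cdot)$ in a fixed enumeration of $V_C$. The events $\{\mathbf d_1^k=\mathbf v^*(\mathbf x^k)\}$ are independent and have probability $1/s$, so almost surely they occur with density $1/s$. When one occurs, $\Delta_k\ge\max_{\mathbf v}G(\mathbf x^k,\mathbf v)$. Lemmas 3.2 and 3.1 then apply to each bounded realization.

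For (b) and (c), fix a cycle $k$ and drop its superscript. Take any point $\mathbf y$ of the cycle, $\boldsymbol\xi\in\partial g(\mathbf y)$ and $\varepsilon>\varepsilon_k$. For a feasible stepsize $\tau\le\min\{1,r\}$,

$$f(\mathbf y)-\Delta_k\le f(\mathbf y_i)\le f(\mathbf y_{i-1}+\tau\mathbf d_i)+\tfrac\gamma2\tau^2.$$

By (3.2), with $M=L+\gamma$,

$$-\tau\langle\mathbf p,\mathbf d_i\rangle\le\langle\mathbf p,\mathbf y_{i-1}-\mathbf y\rangle+M(\varepsilon^2+\tau^2).\tag{3.3}$$

To show that a late cycle is good, it suffices to prove $\Gamma=O(\varepsilon^2)$ for small $\varepsilon$, uniformly in $k$, and let $\varepsilon\downarrow\varepsilon_k$.

(b) Let $\bar{\mathbf p}$ be the projection of $\mathbf p$ onto the subspace parallel to $C$, so that $\Gamma=\frac12\|\bar{\mathbf p}\|^2$. Since $V_C$ positively spans this subspace, some $i$ satisfies $-\langle\mathbf p,\mathbf d_i\rangle\ge\beta\|\bar{\mathbf p}\|$, where $\beta>0$ depends only on $V_C$. Taking $\tau=2\varepsilon/\beta$ in (3.3) gives $\|\bar{\mathbf p}\|=O(\varepsilon)$. All late cycles are therefore good.

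(c) At the start of a period, put $\sigma_j=1$ if $x_j\le\frac12$ and $\sigma_j=-1$ otherwise. We show that the cycle of this period that uses $\boldsymbol\sigma$ is good, provided that the period is late enough.

After reflecting coordinates, assume that all $\sigma_j=1$. The distance traveled in one period tends to zero, so all coordinates stay below $\frac34$ during the cycle. Choose $\mathbf y=\mathbf y_n$ and put $\mathbf p^-=[-\mathbf p]_+$. The first half of the cycle only increases coordinates and the second half only decreases them. Hence $\mathbf y_{i-1}\le\mathbf y$ and

$$\langle\mathbf p,\mathbf y_{i-1}-\mathbf y\rangle\le\varepsilon\|\mathbf p^-\|\qquad\text{for all }i.$$

If $\mathbf p^-\ne\mathbf 0$, apply (3.3) with $\tau=2\sqrt n\,\varepsilon$ to a direction $\mathbf e_j$ with $-p_j\ge\|\mathbf p^-\|/\sqrt n$. This gives $\|\mathbf p^-\|=O(\varepsilon)$.

Now let $p_j>0$. When $-\mathbf e_j$ is searched, the $j$-th coordinate still equals $(\mathbf y)_j$. Put $\tau_j=\min\{p_j,(\mathbf y)_j\}$ and $\lambda=\min\{1,r,1/(2M)\}$. Applying (3.3) with $\tau=\lambda\tau_j$ gives $\frac\lambda2\tau_jp_j=O(\varepsilon^2)$. The problem defining $\Gamma$ is separable, and thus

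$$\Gamma\le\tfrac12\|\mathbf p^-\|^2+\sum_{j:p_j>0}\tau_jp_j=O(\varepsilon^2).$$

Every late period contains a good cycle, and Lemma 3.1 applies. □

**Remark 3.1** *(Adaptive rules).* The proof of (a) also covers the deterministic choice $\mathbf d_1^k=\mathbf v^*(\mathbf x^k)$, which costs $s$ trial searches per cycle. The negative results below concern orders chosen without looking at the iterates.

## 4. Fixed orders on quadratic programs

The optimality measure $\mathcal O(\mathbf x)$ of [6] is the sum of the squares of the smallest optimal stepsizes in the $s$ line searches from $\mathbf x$. Under the random-first rule, $\min_{k\le K}\mathbb E\,\mathcal O(\mathbf x^k)=O(1/K)$ by [6, Theorem 5.1]. A small example shows that this bound needs the draw.

**Example 4.1** *(Failure of the rate).* Let $\gamma=r=1$, $C=\mathbb R^2\times[0,1]$ and

$$f(\mathbf x)=\tfrac32(x_1^2+x_2^2)-\tfrac12x_3^2+x_3(x_2-x_1).$$

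Start from $(2,1,0)$ and use the order $(-\mathbf e_1,\mathbf e_1,\mathbf e_3,-\mathbf e_3,-\mathbf e_2,\mathbf e_2)$. The searches along $-\mathbf e_1$ and $-\mathbf e_2$ divide the corresponding coordinate by $4$. Along $\mathbf e_3$ the regularized objective is affine with slope $x_2-x_1$, which is positive whenever $\mathbf e_3$ is searched. Hence $\mathbf x^k=4^{-k}(2,1,0)$. At $\mathbf x^k$ the same slope is negative, so $\mathcal O(\mathbf x^k)\ge1$ for all $k$.

Convergence itself can also be lost. In the next construction a small positive coordinate is passed between two groups of variables. Every direction that could eliminate it is infeasible when its turn comes.

**Theorem 4.1** *(Nonconvergence on a quadratic program). There are a polytope $C\subset\mathbb R^5$ and a quadratic function $q$ with the following property. For every complete feasible directions set, every $\gamma>0$ and every $r\in(0,\infty]$, there are a fixed order and a starting point for which the RFDS iterates for $f=\gamma q$ accumulate at every point of an edge of $C$. Moreover, $f(\mathbf x^k)-\min_Cf=\Theta(1/k)$.*

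**Proof.** Write $\mathbf x=(u,a_+,a_-,b_+,b_-)$ and let

$$q(\mathbf x)=3(2-u)(a_++b_+)+3(2+u)(a_-+b_-).$$

For $\sigma=\pm1$, define

$$\mathbf m_\sigma=\mathbf e_{b_\sigma}-\mathbf e_{a_\sigma}+\sigma\mathbf e_u,\qquad\mathbf c_\sigma=\tfrac14\mathbf e_{b_{-\sigma}}-\mathbf e_{a_\sigma}.$$

Let $\mathbf m'_\sigma$ and $\mathbf c'_\sigma$ be the same vectors with $a$ and $b$ interchanged. We call these eight directions *special*.

Each special $\mathbf d$ has entries of both signs among its last four coordinates. We can therefore choose pairwise distinct unit vectors $\boldsymbol\nu_{\mathbf d}\perp\mathbf d$ whose last four coordinates are positive. Let $C$ be the convex hull of $[-1,1]\times[0,\epsilon]^4$ and the eight segments $\boldsymbol\nu_{\mathbf d}+[-\epsilon,\epsilon]\mathbf d$.

For small $\epsilon$ we have $C\subset[-1,1]\times\mathbb R^4_+$, and $\langle\boldsymbol\nu_{\mathbf d},\cdot\rangle$ is maximized over $C$ exactly on its own segment. Each segment is thus an edge, so every $V_C$ contains the normalized special directions. The function $f$ is nonnegative on $C$ and vanishes on the edge $[-1,1]\times\{\mathbf 0\}$.

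Order $V_C$ in four groups:

1. the nonspecial directions with no negative $a$-coordinate;
2. $\mathbf m_+,\mathbf m_-,\mathbf c_+,\mathbf c_-$;
3. the remaining nonspecial directions;
4. $\mathbf m'_+,\mathbf m'_-,\mathbf c'_+,\mathbf c'_-$.

Start from $(0,\delta,0,0,0)$, where $\delta$ is a sufficiently small power of $\frac14$. We show by induction that each cycle begins at a point where some $a_\sigma=\delta$ is such a power, the other three $a,b$-coordinates vanish, and $u\in\delta\mathbb Z$.

In group 1, a direction with a negative $b$-coordinate is infeasible. If the last four coordinates of a unit direction are nonnegative with sum $\beta>0$, then a feasible step $\tau$ increases $f$ by at least $3\gamma\tau(\beta-\delta)$. No such step is taken when $\delta$ is small. This leaves $\pm\mathbf e_u$, which move $u$ toward $\sigma$ by $\min\{3\delta,|u-\sigma|\}$.

In group 2, the directions $\mathbf m_{-\sigma}$ and $\mathbf c_{-\sigma}$ are infeasible. There are two cases.

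- If $u\ne\sigma$, then $\mathbf x+\tau\mathbf m_\sigma$ is feasible exactly for $\tau\le\delta$. The regularized objective changes by $-3\gamma\delta\tau+\frac32\gamma\tau^2$, so $\tau=\delta$. The whole amount passes to $b_\sigma$, and $\mathbf c_\sigma$ becomes infeasible.
- If $u=\sigma$, then $\mathbf m_\sigma$ is infeasible. Along $\mathbf c_\sigma$ the change is $-\frac34\gamma\tau+\frac{17}{32}\gamma\tau^2$, so again $\tau=\delta$. Now $b_{-\sigma}=\delta/4$.

In both cases $a_+=a_-=0$ afterwards, so all of group 3 is infeasible. Group 4 acts as group 2 did, with $a$ and $b$ interchanged. This completes the induction.

Thus $u$ advances by $5\delta$ per cycle until it reaches $\sigma$. Then $\sigma$ changes sign and $\delta$ is divided by $4$. Each crossing of $[-1,1]$ takes $\Theta(1/\delta)$ cycles, during which $f=\Theta(\delta)$. Both assertions follow. □

By Theorem 3.1(a), the random-first rule converges linearly on the same problem, almost surely.

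## 5. Periodic schedules on the cube

Throughout this section $C=[0,1]^n$ and $V_C=\{\pm\mathbf e_j:j\in[n]\}$, and a schedule of period $T_0$ is given.

The idea of the construction is as follows. The objective is a minimum of many polynomials. The value of the active polynomial is held up by one small coordinate, which we call its anchor. Before the schedule reaches that coordinate, moves in other coordinates activate a polynomial with a different anchor. The objective therefore decreases only like $1/k$, and this leaves enough time for four further coordinates to rotate indefinitely.

### 5.1. A pattern of flips

Extend the schedule periodically to negative cycles. Number the line searches by $t\in\mathbb Z$, so that cycle $k$ consists of the steps $2nk<t\le2n(k+1)$. Let $\mathbf d_t$ be the direction of step $t$, and put

$$T=8T_0,\qquad D=2\lfloor n/100\rfloor.$$

Choose four *slow* coordinates such that, in cycle $0$, none is searched in the first or last $D$ steps, and no two are searched within $D$ steps of each other. A greedy choice works for large $n$, because at most $2D+6(2D+1)<n$ coordinates are ever excluded. Let $J$ be the set of the other coordinates.

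The next lemma prescribes the set $S(t)$ of coordinates in $J$ that will be away from their bounds after step $t$.

**Lemma 5.1.** *There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and $T_0\le e^{cn}$, then there exist signs $\sigma_j$ $(j\in J)$ and sets $S(t)\subseteq J$, periodic in $t$ with period $2nT$, with the following properties.*

*(a) If $S(t)\ne S(t-1)$, then for a single $j$, either $j$ is added and $\mathbf d_t=\sigma_j\mathbf e_j$, or $j$ is removed and $\mathbf d_t=-\sigma_j\mathbf e_j$. Such a step is called a flip of $j$. Two flips of the same coordinate are more than $D$ steps apart, and every element of $\bigcup_tS(t)$ is flipped in every period.*

*(b) $|S(t)|\ge n/4$ for all $t$.*

*(c) $|S(t)\setminus S(t')|\ge2$ whenever $D\le|t-t'|\le nT$.*

*(d) If $t<t'$ are consecutive flips, then $t'-t<D$, and $\mathbf d_{t''}\ne\mathbf d_{t'}$ for $t<t''<t'$.*

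**Proof.** Call a step *repeated* if it lies in the first half of a cycle and its direction occurs among the last $D/2$ steps of the preceding cycle. Any $D$ consecutive steps meet the first half of at most one cycle, so at least $D/2$ of them are not repeated.

Let $\omega_k(\mathbf d)$ be the step of cycle $k$ with direction $\mathbf d$, unless that step is repeated. In that case let $\omega_k(\mathbf d)$ be the step of cycle $k-1$ with this direction. Then $\omega_k(\mathbf d)$ is never repeated, and

$$2nk-D/2<\omega_k(\mathbf d)\le2n(k+1).\tag{5.1}$$

For each $j\in J$, draw a sign $\sigma_j$, a parity $\pi_j$, and signs $\epsilon_{j,k}$ indexed by $k$ modulo $T$, all uniformly and independently. Define a sign process $\beta_j(t)$ as follows. For every $k$ of parity $\pi_j$, the process is set to $\epsilon_{j,k}$ at step $\omega_k(\epsilon_{j,k}\mathbf e_j)$. At all other steps it is unchanged. Let

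$$S(t)=\{j\in J:\ \beta_j\text{ is not constant and }\beta_j(t)=\sigma_j\}.$$

Property (a) follows from this definition and (5.1).

The process $\beta_j$ is constant with probability $2^{1-T/2}\le\frac18$. Hence the events $j\in S(t)$, which are independent over $j$, have probability at least $\frac7{16}$.

Call a pair $t<t'\le t+nT$ *admissible* if the interval $(t,\min\{t',t+D\}]$ contains $D/2$ steps that are not repeated. These steps lie in at most two cycles, so they involve at least $D/8-4$ coordinates of $J$. Fix one such coordinate $j$, and let its step be $\omega_k(\epsilon\mathbf e_j)$, in cycle $k$. Let $k'$ be the largest integer with the parity of $k$ and $2nk'-D/2<t'$. Then $k\le k'\le k+1+T/2<k-2+T$. Consider the conditions

$$\pi_j\equiv k\pmod 2,\qquad\epsilon_{j,k-2}=-\epsilon,\qquad\epsilon_{j,k}=\epsilon,\qquad\epsilon_{j,k'-2}=\epsilon_{j,k'}=\epsilon\ \text{ if }k'>k.$$

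They are consistent, so they hold with probability at least $2^{-5}$. By (5.1) they imply $\beta_j(t)=-\epsilon$ and $\beta_j(t')=\epsilon$. Since $\sigma_j$ is independent of $\beta_j$, each of the events $j\in S(t)\setminus S(t')$ and $j\in S(t')\setminus S(t)$ has probability at least $2^{-6}$.

By independence over $j$ and Hoeffding's inequality, there is an absolute $c'>0$ such that, for large $n$, each of the following fails with probability at most $e^{-c'n}$:

- $|S(t)|\ge n/4$, for a given $t$;
- $|S(t)\setminus S(t')|\ge2$ and $|S(t')\setminus S(t)|\ge2$, for a given admissible pair.

Up to periodicity there are $O(n^2T^2)$ such conditions. With $c=c'/3$ and $n$ large, some outcome satisfies all of them. This proves (b). It also proves (c), since all pairs with $D\le t'-t\le nT$ are admissible.

It remains to prove (d). By (c), any $D$ consecutive steps contain at least four flips, so $t'-t<D$. The pair $(2nk-D/2,2nk)$ is admissible, so the last $D/2$ steps of every cycle contain a flip.

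Suppose that $\mathbf d_{t''}=\mathbf d_{t'}$ with $t<t''<t'$. Then $t'$ lies in the first half of a cycle, and $t''$ lies in the preceding cycle, whose last flip is $t$. Hence $t''$ is among the last $D/2$ steps of that cycle, and $t'$ is repeated. This is impossible, because no flip is repeated. □

### 5.2. The nonconvergence theorem

**Theorem 5.1** *(Short periodic schedules fail). Let $n\ge n_0$, $\gamma>0$ and $r\in(0,\infty]$. For every schedule of the coordinate directions on $[0,1]^n$ with period $T_0\le e^{cn}$, there exist a polynomial $h$, a maximum $g$ of finitely many convex polynomials, and a point $\mathbf x^0$, such that every line search has a unique solution and the set of accumulation points of $\{\mathbf x^k\}$ is a circle.*

**Proof.** By scaling $f$, we may assume that $\gamma=1$. Take the signs and sets of Lemma 5.1.

*Step 1: the objective.* For $j\in J$, put $w_j=x_j$ if $\sigma_j=1$ and $w_j=1-x_j$ otherwise. Subtract $\frac12$ from the four slow coordinates, and call the results $u_1,\bar u_1,u_2,\bar u_2\in[-\frac12,\frac12]$.

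List the flips as $\dots<t_0\le0<t_1<\cdots$, and let $N$ be their number in $T$ cycles. Let $j_a$ be the coordinate flipped at $t_a$, and put $S_a=S(t_a)$. *Stage $a$* consists of the steps $t_a<t\le t_{a+1}$, of which there are fewer than $D$. Set

$$\phi(z)=z-z^2,\qquad\Lambda=16D+8,\qquad\mu=\frac1{2\Lambda+1},$$

and let $\phi^l$ be the $l$-th iterate of $\phi$. The following data are taken $N$-periodic in $a$.

- For $j\in S_a$, the age $\alpha(a,j)\in[0,N)$ is the smallest $\alpha\ge0$ with $j_{a-\alpha}=j$.
- The *anchor* $i_a\in S_a$ is a coordinate that is not searched within $2D$ steps of $t_a$. It exists because $n/4>4D+1$. Put $\zeta_a=\phi^{\alpha(a,i_a)}(w_{i_a})$.
- Let $\nu_a\ge1$ be the number of steps in $[t_a,t_{a+1})$ with direction $\mathbf d_{t_a}$. Put $c_{a,j}=1/(1-\mu^{\nu_a})$ if $j=j_a$, and $c_{a,j}=1$ otherwise.

The slow coordinates are governed by the following table.

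| Coordinate | Cycle | $Q$ | Intended update |
|---|---|---|---|
| $u_1$ | $T_0$ | $u_2(u_1-\bar u_1)$ | $u_1\leftarrow u_1-\eta u_2$ |
| $\bar u_1$ | $2T_0$ | $u_2(\bar u_1-u_1)$ | $\bar u_1\leftarrow\bar u_1-\eta u_2$ |
| $u_2$ | $3T_0$ | $u_1(\bar u_2-u_2)$ | $u_2\leftarrow u_2+\eta u_1$ |
| $\bar u_2$ | $4T_0$ | $u_1(u_2-\bar u_2)$ | $\bar u_2\leftarrow\bar u_2+\eta u_1$ |

For $0\le a<N$, put $E_a=\phi^{N-a}(\zeta_a)\,Q$ if stage $a$ contains a search of a listed coordinate in its listed cycle, and put $E_a=0$ otherwise. By the choice of the slow coordinates, a stage of the first kind lies within that cycle and contains no search of another slow coordinate. Extend $E_a$ periodically, and define

$$f_a=4\zeta_a+12\sum_{j\in J\setminus S_a}w_j+\Lambda\sum_{j\in S_a}\big(\phi^{\alpha(a,j)}(w_j)-c_{a,j}\zeta_a\big)^2+E_a,\qquad f=\min_{0\le a<N}f_a.$$

Each $f_a$ is a polynomial. For $h(\mathbf x)=M(1+\|\mathbf x\|^2)^d$ with large integers $d$ and $M$, all the polynomials $h-f_a$ are convex. Then $f=h-g$ with $g=\max_a(h-f_a)$.

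On $C$ we have $0\le\zeta_a\le1$ and $|E_a|\le\zeta_a/2$. Therefore

$$f_a\ge12\sum_{j\in J\setminus S_a}w_j\ge0\qquad\text{on }C.\tag{5.2}$$

*Step 2: the intended trajectory.* Choose a small $z_{-N}>0$ and let $z_{a+1}=\phi(z_a)$. Then $z_a=\Theta(1/a)$ as $a\to\infty$, and $\sum_{a\ge0}z_a^2=z_0$. If $z_{-N}$ is small enough, then for all $a\ge0$,

$$z_{a-N}\le2z_a\le\min\{r,1/D\}.$$

We prescribe the following values just before a step $t\ge1$ of stage $a$:

$$w_j=\begin{cases}0,&j\in J\setminus S_a,\\ z_{a-\alpha(a,j)},&j\in S_a\setminus\{j_a\},\\(1-\mu^l)\,c_{a,j}\,z_a,&j=j_a\in S_a.\end{cases}\tag{5.3}$$

Here $l\in[\nu_a]$ counts the steps in $[t_a,t)$ with direction $\mathbf d_{t_a}$. For $t=t_{a+1}$ we have $l=\nu_a$, so the third value equals $z_a$.

The slow coordinates start from $\mathbf u=\bar{\mathbf u}=(\frac14,0)$. In the $K$-th block of $T$ cycles, $K\ge0$, they undergo the four updates of the table with $\eta=\eta_K:=z_{(K+1)N}$. Each update takes place at the search, in the listed cycle of the block, whose direction has the appropriate sign. At the end of the block $\bar{\mathbf u}=\mathbf u$ again, and the net effect is the symplectic Euler step

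$$\mathbf u^{K+1}=\begin{pmatrix}1&-\eta_K\\ \eta_K&1-\eta_K^2\end{pmatrix}\mathbf u^K.$$

This matrix differs from the rotation by $\eta_K$ by at most $\eta_K^2$ in norm. Let $\tilde{\mathbf u}^K$ be $\mathbf u^K$ rotated back by $\eta_0+\dots+\eta_{K-1}$. Then $\|\tilde{\mathbf u}^{K+1}-\tilde{\mathbf u}^K\|\le\eta_K^2\|\tilde{\mathbf u}^K\|$. For small $z_0$, the norms stay in $[\frac15,\frac13]$ and $\tilde{\mathbf u}^K$ converges. In particular, the trajectory is feasible.

Since $\eta_K\to0$ and $\sum_K\eta_K=\infty$, the accumulation points of the trajectory, sampled at the ends of the cycles, form a circle

$$\{\mathbf w=\mathbf 0,\ \bar{\mathbf u}=\mathbf u,\ \|\mathbf u\|=R\},\qquad R\ge\tfrac15.$$

We let $\mathbf x^0$ be the prescribed point before step $1$, and prove by induction that RFDS follows this trajectory.

*Step 3: at most two polynomials matter.* Let $\mathbf x$ be the prescribed point before a step of stage $a$. Let $j$ be the coordinate searched at that step, and write $z=z_a$. At $\mathbf x$ we have $w_i\in[z/2,2z]$ for $i\in S_a$, and $|u_i-\bar u_i|\le z/2$ for $i=1,2$. The only square in $f_a$ that can be nonzero contributes at most $\Lambda z^2\mu^2/(1-\mu)^2\le z^2/4$. Also $|E_a(\mathbf x)|\le z^2/4$. Hence

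$$|f_a(\mathbf x)-4z|\le z^2/2.\tag{5.4}$$

Let $\mathbf d=\pm\mathbf e_j$ and $\mathbf x'=\mathbf x+\tau\mathbf d\in C$ with $\tau\ge0$. Represent each index $b$ modulo $N$ so that $|t_b-t_a|\le nT$. We claim that

$$f_b(\mathbf x')+\tfrac12\tau^2>f_a(\mathbf x)\tag{5.5}$$

unless $b=a$, or $b=a+1$ and $\mathbf d=\mathbf d_{t_{a+1}}$.

If some $i\in S_a\setminus S_b$ satisfies $w_i'\ge w_i$, then (5.2) gives $f_b(\mathbf x')\ge6z$, and (5.5) holds. By Lemma 5.1(c), this settles the case $|t_b-t_a|\ge D$.

Now let $|t_b-t_a|<D$. The anchor $i_b$ is not searched at or between $t_a$ and $t_b$, or during stage $a$. Hence $\zeta_b(\mathbf x')=z_b\le2z$, and

$$E_b(\mathbf x')+\tfrac12\tau^2\ge-z(z/2+\tau)+\tfrac12\tau^2\ge-z^2.$$

If $b<a$, then $z_b\ge z+z^2$. The left side of (5.5) is then at least $4z+3z^2$, which suffices by (5.4).

If $b>a$, the coordinates $j_{a+1},\dots,j_b$ are distinct and form the symmetric difference of $S_a$ and $S_b$. Outside the excepted case, one of them, say $i$, has a flip direction different from $\mathbf d$. If $i\in S_a\setminus S_b$, then $w_i'\ge w_i$, which was treated above. If $i\in S_b\setminus S_a$, then $w_i'=0$. Since $z_b\ge z-Dz^2\ge z/2$, we obtain

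$$f_b(\mathbf x')+\tfrac12\tau^2\ge4z-4Dz^2+\tfrac14\Lambda z^2-z^2=4z+z^2.$$

This proves (5.5). The optimal value of the line search is at most $f_a(\mathbf x)$, so a polynomial that satisfies (5.5) cannot attain it.

*Step 4: the line searches.* First let $t_a<t<t_{a+1}$. By Lemma 5.1(d) and Step 3, only $f_a$ matters. Since $j\ne i_a$, the value $\zeta_a=z$ is constant along the search. There are three cases.

- The coordinate $j$ is slow. If $E_a$ is the zero polynomial, the stepsize is zero. Otherwise $f_a$ is affine in that coordinate, with slope $\eta_K$ times the corresponding partial derivative of $Q$. The search along the descending sign performs the update in the table, and the search along the other sign does not move.
- We have $j=j_a\in S_a$ and $\mathbf d_t=\mathbf d_{t_a}$. Minimizing $\Lambda(w_j+\tau-c_{a,j}z)^2+\frac12\tau^2$ multiplies the gap $c_{a,j}z-w_j$ by $\mu$, as (5.3) requires.
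- In every other case $f_a(\mathbf x')\ge f_a(\mathbf x)$ along the feasible segment, so the stepsize is zero.

Finally, let $t=t_{a+1}$, so that $j=j_{a+1}\ne j_a$. As in the third case, $f_a$ offers no decrease. By (5.3), every term in the two sums of $f_{a+1}$ vanishes along the search, except the one for $j$. Thus

$$f_{a+1}(\mathbf x')=4z-4z^2+\psi(w_j')+E_{a+1}(\mathbf x),\qquad|E_{a+1}(\mathbf x)|\le z^2/4,$$

where $\psi(w)=\Lambda(w-c_{a+1,j}z_{a+1})^2$ if $j$ is added, and $\psi(w)=12w$ if $j$ is removed.

In both cases $\psi$ vanishes at a feasible stepsize $\tau\le2z$. The regularized minimum of $f_{a+1}$ is therefore at most $4z-\frac74z^2$, which is less than $f_a(\mathbf x)$. So the search minimizes $\psi(w_j')+\frac12\tau^2$. Its unique solution is $w_j'=(1-\mu)c_{a+1,j}z_{a+1}$ if $j$ is added, and $w_j'=0$ if $j$ is removed. This is (5.3) for stage $a+1$, and the induction is complete. □

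**Remark 5.1** *(Cyclic proximal coordinate descent).* Step 3 covers both signs of the coordinate being searched. For the fixed order $(\mathbf e_1,-\mathbf e_1,\dots,\mathbf e_n,-\mathbf e_n)$, the same iterates are therefore produced when each pair of opposite searches is merged into one two-sided minimization. Hence the convergence theorem for the regularized Gauss–Seidel method [3] does not extend to couplings of the form $h-g$, even on a box.

Theorems 3.1(c) and 5.1 together determine how long a periodic schedule must be to replace the random draw.

**Corollary 5.1** *(The period needed to replace the draw). Fix $\gamma>0$ and $r\in(0,\infty]$. Let $T^*(n)$ be the smallest period of a schedule of the coordinate directions under which the RFDS iterates converge for every problem (P) on $[0,1]^n$ satisfying conditions 1–3 and every starting point. Then, for $n\ge n_0$,*

$$e^{cn}<T^*(n)\le2^n.$$
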